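# Uniform Recovery in the Sparse Interactive Model with Gaussian Features from an Arbitrary Observation Pattern

Claude

*Autonomous unpublished manuscript*

The sparse interactive model of Lu, Liang, Sun and Bi [1] writes a partially observed matrix as $X^TGY$, with known features $X\in\mathbb R^{a\times m}$, $Y\in\mathbb R^{b\times n}$ and a sparse interaction matrix $G$. Their guarantees concern one target and randomly sampled entries. We ask which *fixed* patterns $\Omega\subseteq[m]\times[n]$ recover *every* $s$-sparse $G$ at once. The support of $G$ may have any shape, and $G$ may depend on the features.

View $\Omega$ as a bipartite graph. Let $e(I,J)$ count the edges left after deleting the rows $I$ and the columns $J$, and define

$$\kappa=\kappa(\Omega)=\min_{I\subseteq[m],\,J\subseteq[n]}\ \big\{(|I|+1)(|J|+1)+e(I,J)\big\}.$$

The answer has three parts.

- **Exact recovery (Section 1).** For Gaussian features, $\kappa\ge s\,\mathrm{polylog}(ab)$ suffices for uniform, stable recovery by the program of [1] with a bounded nuclear-norm weight.
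- **ε-recovery (Section 2).** For Gaussian features with $a\ge2m+3$ and $b\ge2n+3$, an effective resistance determines the worst coefficient error on the $\ell_1$ ball, up to logarithms. It follows that the exponent $1/4$ in our main inequality is optimal, and that uniform recovery can hold far beyond the range of any restricted isometry.
- **Identifiability (Section 3).** For generic features with $\min(a,b)\ge2\kappa$, the sparsest nonzero matrix invisible on $\Omega$ has between $\kappa/2$ and $2\kappa$ nonzero entries. For any features and $s\le\min(a,b)/2$, the condition $\kappa>s$ is necessary.

An algorithm for approximating $\kappa$ and a table of examples follow.

The closest earlier results treat two extreme patterns. A complete pattern gives Kronecker compressed sensing [2, 3]. A matching gives independent rank-one measurements, studied in symmetric form in [4]. Such subpatterns of $\Omega$ support uniform recovery only up to the matching number $\nu$, whereas $\kappa$ can exceed $\nu^2/4$. Dasarathy et al. [5] pass this barrier on complete patterns, but require few nonzeros in each row and column of $G$. Arbitrary patterns have been studied for the generic rank of the sampling map [6] and for low-rank completion without features [7]. Neither work concerns sparsity of $G$.

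**Notation.** The columns of $X,Y$ are $x_i,y_j$, and their rows, written as column vectors, are $X_k,Y_l$. *Gaussian features* means that all entries of $X,Y$ are independent $N(0,1)$. Put $\mathcal A(H)=(x_i^THy_j)_{(i,j)\in\Omega}$. The norms $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise, $\|\cdot\|$ is the operator norm, and $H_S$ is $H$ with the entries outside $S$ set to zero. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 1 Exact Recovery Sampling Complexity

Given observations $F\in\mathbb R^\Omega$, consider

$$\min_G\ \|G\|_1+\lambda\|X^TGY\|_*\quad\text{subject to}\quad\|\mathcal A(G)-F\|_\infty\le\epsilon.\tag{1}$$

For $\epsilon=0$ this is the exact recovery program of [1]. Let $\xi=\max_k\|X_k\|_2\max_l\|Y_l\|_2$ and $\sigma_s(G)=\min_{|S|\le s}\|G_{S^c}\|_1$.

**Theorem 1.** *Let $\Omega$ be fixed, let the features be Gaussian, and let $0<\delta\le1/2$. Denote $L=\log(2ab\kappa/\delta)$. With probability at least $1-\delta$, both statements below hold.*

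*(i) For every $H\in\mathbb R^{a\times b}$ and every $S\subseteq[a]\times[b]$,*

$$\|H_S\|_1\le CL^4\Big(\frac{|S|}{\kappa}\Big)^{1/4}\|H\|_1+CL\sqrt{|S|}\,\|\mathcal A(H)\|_\infty.\tag{2}$$

*(ii) Suppose $1\le s\le ab$ and $\kappa\ge Cs\log^{16}(2ab/\delta)$. For all $F$, $\epsilon\ge0$ and $0\le\lambda\le1/(2\xi)$, every minimizer $\hat G$ of (1) and every feasible $G_0$ satisfy*

$$\|\hat G-G_0\|_1\le8\sigma_s(G_0)+CL\sqrt s\,\epsilon.$$

*In particular, every $s$-sparse $G_0$ is the unique minimizer for $F=\mathcal A(G_0)$ and $\epsilon=0$.*

The powers of the logarithm have not been optimized.

Call the $\ell_1$ norm of a row or column of $H$ its *mass*. Rank the rows, and separately the columns, by decreasing mass, breaking ties by index. Let $H^{(p,q)}$ be $H$ with its $p-1$ heaviest rows and $q-1$ heaviest columns set to zero. We bound $\|H^{(p,q)}\|_F$ for each dyadic pair $(p,q)$, using a part of $\Omega$ suited to that pair and eliminating the heavy rows and columns exactly.

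Lemmas 1 and 2 prepare this elimination. Lemma 3 reduces the bound to three conditions A1–A3, which Sections 1.1–1.3 verify.

**Lemma 1.** *If $P,Q$ are positive integers with $PQ<\kappa$, then $\Omega$ has a subgraph with $PQ$ edges, row degrees at most $Q$ and column degrees at most $P$.*

*Proof.* Join a source to each row with capacity $Q$, direct the edges of $\Omega$ from rows to columns with capacity $1$, and join each column to a sink with capacity $P$. The cuts have values $Q|I|+P|J|+e(I,J)$. If one is below $PQ$, then $|J|+1\le Q$, so

$$\kappa\le Q|I|+|J|+1+e(I,J)\le PQ,$$

a contradiction. An integral flow of value $PQ$ gives the subgraph. ∎

The next lemma is a matrix-valued version of the leverage-score reweighting of Cohen et al. [8].

**Lemma 2.** *Let $P_1,\dots,P_n$ be orthogonal projections on $\mathbb R^m$, and let $t\ge0$. There are matrices $0\preceq K_j\preceq P_j$ whose sum $\Lambda$ satisfies*

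$$tK_j\preceq\Lambda\ \text{ for all }j,\qquad \operatorname{tr}\Lambda\ge\sum_j\operatorname{tr}P_j-tm.$$

*Proof.* For $t=0$ take $K_j=P_j$. Otherwise write $P_j=U_jU_j^T$ with $U_j^TU_j=I$. For $M\succ0$ put

$$K_j(M)=U_j(I+tU_j^TM^{-1}U_j)^{-1}U_j^T.$$

Then $0\preceq K_j(M)\preceq P_j$ and

$$tK_j(M)\preceq U_j(U_j^TM^{-1}U_j)^{-1}U_j^T\preceq M.$$

The last inequality holds because the middle matrix becomes an orthogonal projection after multiplication by $M^{-1/2}$ on both sides. The identity $I-(I+Z)^{-1}=Z(I+Z)^{-1}$ gives

$$\operatorname{tr}(P_j-K_j(M))=t\operatorname{tr}(M^{-1}K_j(M)).$$

For $\eta>0$, Brouwer's theorem on $\{\eta I\preceq M\preceq(\eta+n)I\}$ gives a solution of $M=\eta I+\sum_jK_j(M)$. At this solution the total loss of trace is at most $tm$. Let $\eta\to0$ along a subsequence on which all the $K_j$ converge. ∎

These conditions are semialgebraic, so the $K_j$ can be chosen as measurable functions of the $P_j$.

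**The subgraph.** Fix positive integers $p_0\le a$ and $q_0\le b$ with

$$\kappa\ge C_0L^8p_0q_0,\tag{3}$$

where $C_0$ is a sufficiently large constant. Let $B$ be the largest integer with $E_0:=B^2p_0q_0<\kappa$. Then

$$B\ge\tfrac12\sqrt{\kappa/(p_0q_0)}\ge\tfrac12\sqrt{C_0}\,L^4.$$

Apply Lemma 1 with $P=Bp_0$ and $Q=Bq_0$. Group the non-isolated vertices on each side of the resulting graph by dyadic ranges of their degrees. Each side has at most $CL$ groups, so some pair of groups spans a graph $\Gamma$ with $E\ge cE_0/L^2$ edges.

Let $d_1\le Bq_0$ and $d_2\le Bp_0$ be the largest degrees in the chosen row group and column group, measured before restriction to $\Gamma$. The groups have at most $2E_0/d_1$ and $2E_0/d_2$ vertices. By transposing the problem if necessary, assume $d_2\le d_1$. Set

$$p=\lceil d_2/B\rceil\le p_0,\qquad q=\lceil d_1/B\rceil\le q_0.$$

Through Section 1.3, $m,n$ denote the sizes of these two groups, $X,Y$ are restricted to them, and $N(j)$ is the neighborhood of column $j$ in $\Gamma$. The map $\mathcal A$ still refers to all of $\Omega$. We have

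$$p\le q,\qquad m,n<\kappa,\qquad md_1,\ nd_2\le CL^2E,\qquad d_1p\le CL^2E/B.\tag{4}$$

**Eliminating heavy rows.** For $R\subseteq[a]$ with $|R|=p-1$, let $P_j$ project onto the vectors supported in $N(j)$ and orthogonal to every $X_k$ with $k\in R$. Apply Lemma 2 with $t=C_1(q-1)L^2$. The constant $C_1$ is fixed in Section 1.2, and $C_0$ is chosen after it.

The resulting $K_j$ and $\Lambda$ depend only on $(X_k)_{k\in R}$, and $K_jX_k=0$ for $k\in R$. Since $p-1<d_2/B$ and $q-1<d_1/B$, (4) gives

$$\operatorname{tr}\Lambda\ge E-n(p-1)-tm\ge E/2,\qquad \Lambda\preceq\sum_jP_j\preceq d_1I.\tag{5}$$

**Eliminating heavy columns.** For $T\subseteq[b]$ with $|T|=q-1$, let $y_{j,T}$ be the restriction of $y_j$ to $T$. Let $\Pi$ be the orthogonal projection of $(\mathbb R^m)^n$ onto the orthogonal complement of

$$\mathcal V=\{(K_j^{1/2}Ay_{j,T})_{j\le n}:A\in\mathbb R^{m\times T}\}.$$

Let $\mathcal D$ consist of the matrices $D$ that vanish on the rows $R$ and the columns $T$, with $\|D\|_1\le1$, row masses at most $1/p$ and column masses at most $1/q$. For $D\in\mathcal D$, define a linear map $W_D$ of the vector $y=(Y_{lj})_{l\notin T,\,j\le n}$ by

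$$W_Dy=\Pi\,(K_j^{1/2}X^TDy_j)_{j\le n}.$$

The matrix $W_D$ is linear in $D$ and independent of $y$. There are at most $e^{(q-1)L}$ pairs $(R,T)$.

**Lemma 3.** *Assume the following for all $R,T$.*

- **A1.** *Every $h\in\mathbb R^a$ vanishing on $R$ satisfies $\sqrt E\|h\|_2\le C\|\Lambda^{1/2}X^Th\|_2+C\sqrt{d_1L}\|h\|_1$.*
- **A2.** *Every $v\in(\mathbb R^m)^n$ supported on one of the $n$ blocks satisfies $\|\Pi v\|_2^2\ge\frac12\|v\|_2^2$.*
- **A3.** *Every $D\in\mathcal D$ satisfies $\|W_D\|_F\le2\|W_Dy\|_2+C\sqrt B\,L^2$.*

*Then every $H$ satisfies*

$$\|H^{(p_0,q_0)}\|_F\le CL^3(\kappa p_0q_0)^{-1/4}\|H\|_1+C\|\mathcal A(H)\|_\infty.\tag{6}$$

*Proof.* Normalize $\|H\|_1=1$. Take $R$ and $T$ to be the $p-1$ heaviest rows and the $q-1$ heaviest columns of $H$. Then $D=H^{(p,q)}$ lies in $\mathcal D$.

In the vector $(K_j^{1/2}X^THy_j)_j$, the rows $R$ of $H$ contribute zero, and the columns $T$ contribute an element of $\mathcal V$. Its image under $\Pi$ is therefore $W_Dy$. Since $K_j\preceq P_j$,

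$$\|W_Dy\|_2^2\le\sum_{(i,j)\in\Gamma}(x_i^THy_j)^2\le E\|\mathcal A(H)\|_\infty^2.$$

Each column of $W_D$ is the image under $\Pi$ of a vector supported on one block. Thus A2 gives

$$\|W_D\|_F^2\ge\tfrac12\sum_j\|K_j^{1/2}X^TD\|_F^2=\tfrac12\|\Lambda^{1/2}X^TD\|_F^2.$$

Apply A1 to each column of $D$ and sum the squares. The squared column masses sum to at most $1/q$, and $d_1/q\le B$. Together with A3, this yields

$$\sqrt E\|D\|_F\le C\|W_D\|_F+C\sqrt{BL}\le C\sqrt E\|\mathcal A(H)\|_\infty+C\sqrt B\,L^2.$$

Finally, $\|H^{(p_0,q_0)}\|_F\le\|D\|_F$ and $\sqrt{B/E}\le CL(Bp_0q_0)^{-1/2}\le CL(\kappa p_0q_0)^{-1/4}$. ∎

We use Gaussian concentration in the following form. A $\beta$-Lipschitz function of a standard Gaussian vector deviates by more than $\beta\sqrt{2u}$ in a given direction from its mean, or from its median, with probability at most $e^{-u}$.

### 1.1 A1 holds with high probability

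We need the deviation inequality [9, Theorem 11.1.5]. If $Z$ is a standard Gaussian matrix, $g$ is a standard Gaussian vector, and $f$ is a seminorm with $f\le\beta\|\cdot\|_2$, then

$$\mathbb E\sup_{h\in\mathcal T}|f(Zh)-\mathbb Ef(Zh)|\le C\beta\,\mathbb E\sup_{h\in\mathcal T}|\langle g,h\rangle|.$$

**Lemma 4.** *A1 holds with probability at least $1-e^{-5L}$.*

*Proof.* Fix $R$ and condition on $(X_k)_{k\in R}$. Put $\mu=\mathbb E\|\Lambda^{1/2}g\|_2$. The second moment of this norm is $\operatorname{tr}\Lambda$, and its fourth moment is at most $3(\operatorname{tr}\Lambda)^2$. Hölder's inequality and (5) give $\mu\ge\sqrt{E/6}$.

Take $\mathcal T=\{h:h_R=0,\ \|h\|_1\le1,\ \|h\|_2\le p^{-1/2}\}$. By the deviation inequality,

$$\sup_{h\in\mathcal T}\big|\|\Lambda^{1/2}X^Th\|_2-\mu\|h\|_2\big|$$

has mean at most $C\sqrt{d_1L}$. It is $\sqrt{d_1/p}$-Lipschitz in the remaining rows of $X$. Hence it is at most $C\sqrt{d_1L}$ except with probability $e^{-5pL}$. By homogeneity, all $h$ vanishing on $R$ then satisfy

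$$\mu\|h\|_2\le\|\Lambda^{1/2}X^Th\|_2+C\sqrt{d_1L}\,(\|h\|_1+\sqrt p\,\|h\|_2).$$

By (4), $d_1pL\le CL^3E/B$. For large $C_0$, the term in $\|h\|_2$ on the right is therefore absorbed on the left. A union bound over the at most $e^{(p-1)L}$ sets $R$ finishes the proof. ∎

### 1.2 A2 holds with high probability

We use the matrix Chernoff bound [10]. Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\beta$, whose mean is $\theta I$. Its smallest eigenvalue is at least $\theta/2$ except with probability $de^{-\theta/(8\beta)}$.

**Lemma 5.** *A2 holds with probability at least $1-2e^{-5L}$.*

*Proof.* If $q=1$, then $\Pi=I$. Assume $r=q-1\ge1$, condition on $X$, and fix $R,T$. Inverses of $\Lambda$ are taken on its range. On the matrices $A\in\mathbb R^{m\times T}$ with columns in that range, define

$$\Phi(A)=(K_j^{1/2}\Lambda^{-1/2}Ay_{j,T})_j.$$

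The range of $\Phi$ is $\mathcal V$, because each $K_j$ vanishes on $\ker\Lambda$. The matrices $\hat K_j=\Lambda^{-1/2}K_j\Lambda^{-1/2}$ sum to the identity on the range of $\Lambda$, and Lemma 2 gives $\|\hat K_j\|\le1/t$. Moreover,

$$\Phi^*\Phi=\sum_j\hat K_j\otimes y_{j,T}y_{j,T}^T.$$

Discard the terms with $\|y_{j,T}\|_2^2>30r$. By rotation invariance and $\mathbb E\|y_{j,T}\|_2^4\le3r^2$, the remaining sum has mean $\theta I$ with $\theta\ge0.9$. Its terms have norm at most $30/(C_1L^2)$, and its dimension is at most $mb\le e^L$. For large $C_1$, the Chernoff bound shows that the median of $\sigma_{\min}(\Phi)$ is at least $\sqrt{0.45}>2/3$.

Since $\|K_j^{1/2}\Lambda^{-1/2}\|\le t^{-1/2}$, the function $\sigma_{\min}(\Phi)$ is $t^{-1/2}$-Lipschitz in $(y_{j,T})_j$. For large $C_1$, therefore,

$$\Pr\{\sigma_{\min}(\Phi)<1/2\}\le e^{-t/72}\le e^{-5qL}.$$

Take a union bound over $R,T$. Also, $\max_{l,j}Y_{lj}^2\le CL$ except with probability $e^{-5L}$. On these events, every $v$ supported on block $j$ satisfies

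$$\|(I-\Pi)v\|_2^2\le4\|\Phi^*v\|_F^2\le\frac{4\|y_{j,T}\|_2^2}{t}\|v\|_2^2\le\frac12\|v\|_2^2,$$

again for large $C_1$. This is A2. ∎

### 1.3 A3 holds with high probability

We use the chaos bound of Krahmer, Mendelson and Rauhut [11, Theorem 3.1 and (2.1)]. Let $\mathcal W$ be a set of matrices with Frobenius norms at most $r$, operator norms at most $\beta$, and operator-norm covering numbers $\mathcal N(\eta)$. Suppose $u\ge1$ and

$$\gamma\ge\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta+\beta\sqrt u.$$

For a standard Gaussian vector $y$, with probability at least $1-2e^{-u}$,

$$\sup_{W\in\mathcal W}\big|\|Wy\|_2^2-\|W\|_F^2\big|\le C(\gamma^2+\gamma r).\tag{7}$$

We also use the matrix Bernstein inequality [10]. Let $Z$ be a random $d\times d'$ matrix with $\|Z\|\le\beta$ and $\|\mathbb EZZ^T\|,\|\mathbb EZ^TZ\|\le\sigma^2$. The average $\bar Z$ of $M$ independent copies satisfies

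$$\Pr\{\|\bar Z-\mathbb EZ\|>\eta\}\le(d+d')\exp\Big(-\frac{M\eta^2/2}{\sigma^2+2\beta\eta/3}\Big).\tag{8}$$

**Lemma 6.** *A3 holds with probability at least $1-3e^{-5L}$.*

*Proof.* Let $X^{(j)}$ consist of the columns of $X$ indexed by $N(j)$. Any submatrix formed by at most $p$ of its rows has expected norm at most $\sqrt p+\sqrt{d_2}$. Recall that $d_2\le Bp$ and $L\le B$. By concentration and a union bound, except with probability $e^{-5L}$, all these submatrices, for all $j$, have norm at most $\sigma\sqrt p$, where $\sigma=C\sqrt B$.

Condition on such an $X$. The extreme points of $\{\pi\in[0,1/p]^a:\sum_k\pi_k\le1\}$ are the indicators of sets of size at most $p$, divided by $p$. Hence, for every such $\pi$ and all $j,k$,

$$X^{(j)T}\operatorname{diag}(\pi)X^{(j)}\preceq\sigma^2I,\qquad\|X^{(j)T}e_k\|_2\le\sigma\sqrt p.\tag{9}$$

Fix $R,T$ and condition also on $(Y_l)_{l\in T}$. Define the seminorm $\|D\|_X=\max_j\|X^{(j)T}D\|$. Since $W_D$ is a block diagonal map followed by a projection, $\|W_D-W_{D'}\|\le\|D-D'\|_X$.

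Let $D\in\mathcal D$ have row masses $\pi_k$ and column masses $\pi'_l$. For unit vectors $u,v$, Cauchy–Schwarz and (9) give

$$|\langle X^{(j)}u,Dv\rangle|\le\Big(\sum_k\pi_k(X^{(j)}u)_k^2\Big)^{1/2}\Big(\sum_l\pi'_lv_l^2\Big)^{1/2}\le\frac{\sigma}{\sqrt q}.$$

Thus $\|D\|_X\le\sigma/\sqrt q$.

We cover $\mathcal D$ by Maurey's empirical method. Let $D'$ equal $\operatorname{sign}(D_{kl})e_ke_l^T$ with probability $|D_{kl}|$, and zero with the remaining probability. Then $\mathbb ED'=D$. By (9) and $p\le q$, the matrix $Z=X^{(j)T}D'$ satisfies

$$\|Z\|\le\sigma\sqrt p,\qquad\|\mathbb EZZ^T\|\le\sigma^2,\qquad\|\mathbb EZ^TZ\|\le\sigma^2p/q\le\sigma^2.$$

For $\eta\le\sigma/\sqrt q$, the bound (8), summed over $j$, is at most $n(m+b)e^{-M\eta^2/(4\sigma^2)}$. So some average of $M=\lceil C\sigma^2L/\eta^2\rceil$ samples is within $\eta$ of $D$ in $\|\cdot\|_X$. There are at most $(2ab+1)^M$ possible averages. Combining this count with the volume bound gives, for $\eta\le\sigma$,

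$$\log\mathcal N(\mathcal D,\|\cdot\|_X,\eta)\le\min\{C\sigma^2L^2/\eta^2,\ ab\log(3\sigma/\eta)\}.$$

Use the second bound below $\sigma/(ab)$ and the first above it. The entropy integral is at most $C\sigma L^2$. Consequently (7) applies to every subset of $\{W_D:D\in\mathcal D\}$ with $u=5qL$, $\beta=\sigma/\sqrt q$ and $\gamma=C\sigma L^2$.

Apply it to the subset on which $\|W_D\|_F=r$, where $r$ is a sufficiently large constant multiple of $\gamma$. It gives $\|W_Dy\|_2\ge r/2$ throughout that subset. Since $\mathcal D$ is convex and contains zero, scaling gives $\|W_Dy\|_2\ge\|W_D\|_F/2$ whenever $\|W_D\|_F\ge r$. A union bound over $R,T$ proves A3. ∎

### 1.4 Proof of Theorem 1

By Lemmas 3–6, (6) fails for a given pair $(p_0,q_0)$ satisfying (3) with probability at most $6e^{-5L}\le e^{-2L}$. It is trivial if $p_0>a$ or $q_0>b$. At most $(1+\log_2\kappa)^2\le e^L$ pairs of powers of two satisfy (3). Hence (6) holds for all of them with probability at least $1-\delta$.

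(i) Let $s=|S|\ge1$, and let $\bar s<2s$ be the least power of two with $\bar s\ge s$. If $\kappa<C_0L^8\bar s$, then (2) is trivial for large $C$. Assume otherwise.

Each position has row rank in $[p,2p)$ and column rank in $[q,2q)$ for some powers of two $p,q$. This box has at most $pq$ positions. If $pq\ge\bar s$, the box lies in the region retained by $H^{(p',q')}$, where $p'=\min(p,\bar s)$ and $q'=\bar s/p'$. That region contains at most $\bar s=p'q'$ positions of $S$. Cauchy–Schwarz therefore gives

$$\|H_S\|_1\le\sum_{\substack{p,q\text{ powers of two}\\pq\le\bar s}}\sqrt{pq}\,\|H^{(p,q)}\|_F.$$

There are $r+1\le CL$ pairs with $pq=2^r$. Inserting (6) and summing the two geometric series proves (2).

(ii) Since $s\le ab$, we have $L\le2\log(2ab/\delta)+\log(\kappa/s)$. The hypothesis, with a large enough constant, thus makes the coefficient of $\|H\|_1$ in (2) at most $1/8$ for $|S|\le s$.

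Put $H=\hat G-G_0$, and let $S$ attain $\sigma_s(G_0)$. Since $\|X^THY\|_*\le\xi\|H\|_1$, optimality gives $\|\hat G\|_1\le\|G_0\|_1+\frac12\|H\|_1$. The triangle inequality gives

$$\|\hat G\|_1\ge\|G_0\|_1-2\sigma_s(G_0)+\|H\|_1-2\|H_S\|_1.$$

Combining these with (2) and $\|\mathcal A(H)\|_\infty\le2\epsilon$, we obtain $\frac14\|H\|_1\le2\sigma_s(G_0)+CL\sqrt s\,\epsilon$. ∎

## 2 ε-Recovery Sampling Complexity

The ε-recovery analysis of [1] replaces sparsity by norm constraints, one of which is $\|G\|_1\le\alpha$. We determine how accurately noiseless observations fix each coefficient on this ball. Put

$$\Delta=\sup\{\|H\|_\infty:\mathcal A(H)=0,\ \|H\|_1\le1\}.$$

Two matrices in the ball with the same observations differ by at most $2\alpha\Delta$ in every entry. No estimator has worst-case entrywise error below $\alpha\Delta$, since $\alpha H$ and $-\alpha H$ give the same data.

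Let $\Omega$ be nonempty. Join a source to every row and a sink to every column, and make all edges, including those of $\Omega$, unit resistors. By Dirichlet's principle, the effective conductance from source to sink is

$$\rho=\min_{f\in\mathbb R^m,\,g\in\mathbb R^n}\Big\{\|f\|_2^2+\|g\|_2^2+\sum_{(i,j)\in\Omega}(1-f_i-g_j)^2\Big\}\ \ge\ \frac13.$$

Chen, Xi and Yu [12] used effective resistance for noisy additive and rank-one matrix estimation without features. Here there is no noise, and a single resistance governs all coefficients of $G$. Fix a minimizing pair $f,g$.

**Lemma 7.** *For Gaussian features and $0<\delta\le1/2$, with probability at least $1-\delta$,*

$$\Delta\le C\log^2(2ab/\delta)/\sqrt\rho.$$

*Proof.* Set $w_{ij}=(1-f_i-g_j)/\rho$ on $\Omega$ and zero elsewhere. By first-order optimality, the row sums of $w$ are $f/\rho$ and its column sums are $g/\rho$. Multiplying $1=f_i+g_j+(1-f_i-g_j)$ by $w_{ij}$ and summing shows that $\sum w_{ij}=1$.

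Define $V_{kl,k'l'}=\sum_{ij}w_{ij}X_{ki}X_{k'i}Y_{lj}Y_{l'j}$. With $\phi_i=X_{ki}X_{k'i}-1_{k=k'}$ and $\psi_j=Y_{lj}Y_{l'j}-1_{l=l'}$,

$$V_{kl,k'l'}-1_{k=k'}1_{l=l'}=\frac{1_{l=l'}}\rho\sum_if_i\phi_i+\frac{1_{k=k'}}\rho\sum_jg_j\psi_j+\sum_{ij}w_{ij}\phi_i\psi_j.$$

The variables $\phi_i,\psi_j$ are independent and centered, with variance at most $2$. The right side therefore has second moment at most $4/\rho$.

A Gaussian polynomial $Z$ of degree at most four satisfies $\|Z\|_{L^u}\le u^2\|Z\|_{L^2}$ for $u\ge2$ [13, Theorem 5.10]. Take $u=2\log(2ab/\delta)$. Markov's inequality and a union bound give $\|V-I\|_\infty\le Cu^2/\sqrt\rho$ with probability at least $1-\delta$. If $\mathcal A(H)=0$, then $\sum_{k'l'}V_{kl,k'l'}H_{k'l'}=0$, so $|H_{kl}|\le\|V-I\|_\infty\|H\|_1$. ∎

**Lemma 8.** *Let $k\ge1$, $a\ge2m+k+2$, $b\ge2n+k+2$ and $S=[k]\times[k]$. For Gaussian features, with probability at least $9/10$, some $H\in\ker\mathcal A$ equals one on $S$ and satisfies $\|H_{S^c}\|_1\le30k^{3/2}\sqrt\rho$.*

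*Proof.* Let $u\in\mathbb R^a$ and $v\in\mathbb R^b$ be the indicators of $[k]$, and put $\phi=X^Tu$, $\psi=Y^Tv$. Let $X'$ be $X$ with its first $k$ rows set to zero, and put $\tilde X=X'(X'^TX')^{-1}$. Define $\tilde Y$ likewise. Then $X^T\tilde X=I$ and $Y^T\tilde Y=I$, and $\phi,\psi,\tilde X,\tilde Y$ are independent.

Let $M_{ij}=(1-f_i-g_j)\phi_i\psi_j$ on $\Omega$ and zero elsewhere. With $\circ$ denoting the entrywise product, set

$$H=uv^T-\tilde X(f\circ\phi)v^T-u\big(\tilde Y(g\circ\psi)\big)^T-\tilde XM\tilde Y^T.$$

Substitution gives $\mathcal A(H)=0$, and the last three terms vanish on $S$.

The inverse Wishart mean gives

$$\mathbb E\tilde X^T\tilde X=\frac{I}{a-k-m-1}\preceq\frac{2I}{a-k},$$

and similarly for $\tilde Y$. Also $\mathbb E\phi_i^2=\mathbb E\psi_j^2=k$. Cauchy–Schwarz now gives

$$\mathbb E\|H_{S^c}\|_1\le k\sqrt{2k}\,(\|f\|_2+\|g\|_2)+2k\Big(\sum_\Omega(1-f_i-g_j)^2\Big)^{1/2}\le k^{3/2}\sqrt{8\rho}.$$

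Markov's inequality finishes the proof. ∎

For $K=4^d$, let $\Omega_K$ be the vertex-disjoint union of the complete patterns of sizes $2^r\times2^{2d-r}$, for $0\le r\le2d$. It has $m=n=2K-1$.

**Theorem 2.** *Let the features be Gaussian.*

*(i) If $\Omega$ is nonempty, $a\ge2m+3$ and $b\ge2n+3$, then with probability at least $4/5$,*

$$\frac c{\sqrt\rho}\le\Delta\le\frac{C\log^2(ab)}{\sqrt\rho}.$$

*(ii) The pattern $\Omega_K$ has $K/8\le\kappa\le2K$ and $\rho\le3\sqrt K$. For $a=b=5K$ and each fixed $s=k^2\le K$, with probability at least $9/10$, there are a nonzero $H\in\ker\mathcal A$ and a set $S$ of size $s$ with*

$$\|H_S\|_1\ge c(s/\kappa)^{1/4}\|H\|_1.$$

*Hence the exponent $1/4$ in (2) cannot be increased, whatever fixed power of $L$ is allowed.*

*Proof.* Part (i) combines Lemma 7 for $\delta=1/10$ with Lemma 8 for $k=1$.

For (ii), let $I$ contain the rows of the components with $r\le d$, and let $J$ contain the columns of the others. Then $|I|=2\sqrt K-1$ and $|J|=\sqrt K-1$, and every edge has exactly one endpoint in $I\cup J$. Thus $\kappa\le2K$. Using the indicators of $I$ and $J$ as trial vectors gives $\rho\le3\sqrt K$.

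Now consider any $I,J$ with $(|I|+1)(|J|+1)\le K/8$. Take the least $r\ge0$ with $2^r\ge2|I|$. Then $2^r<4(|I|+1)$, so $K/2^r>2(|J|+1)$. At least $K/4$ edges of this component survive deletion of $I,J$. Hence $\kappa\ge K/8$.

Finally, Lemma 8 gives $\|H\|_1/\|H_S\|_1\le1+30\sqrt{\rho/k}\le C(K/s)^{1/4}$. ∎

**Remark.** If a linear map has restricted isometry constant $\delta_{2s}\le1/3$, its kernel satisfies $\|H\|_F\le C\|H\|_1/\sqrt s$ [14]. On the event in Theorem 2(ii) with $k=1$, no linear transformation of the observations has this property beyond $s=C\sqrt K$. Yet Theorem 1 gives uniform recovery up to $s=cK/\log^{16}K$, from only $O(K\log K)$ observations. Cahill, Chen and Wang [15] separated the null space property from restricted isometry using a specially constructed kernel. Here a nearly quadratic gap in sparsity arises from Gaussian features and the choice of pattern alone.

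## 3 Identifiability Analysis

The *spark* of $\mathcal A$ is the least number of nonzero entries in a nonzero element of $\ker\mathcal A$. We determine it without logarithms. Lemma 9 distributes the columns of $\Omega$ among the columns of a proposed support, Lemma 10 constructs a sparse kernel element, and Theorem 3 combines them.

In this section $N(J)$ is the neighborhood in $\Omega$ of a set $J$ of columns. The device of maximizing a sum of truncated submodular functions comes from fair allocation [16].

**Lemma 9.** *Let $s_1,\dots,s_r$ be positive integers with $2\sum_ls_l\le\kappa$. There is a partition $J_1,\dots,J_r$ of $[n]$ with $|N(J_l)|\ge s_l$ for every $l$.*

*Proof.* Put $f_l(J)=\min\{|N(J)|,2s_l-1\}$. Choose a partition, allowing empty parts, that maximizes $\sum_lf_l(J_l)$. For $j\in J_h$, let

$$\ell_j=f_h(J_h)-f_h(J_h\setminus\{j\}).$$

Submodularity and $f_h(\emptyset)=0$ give $\sum_{j\in J_h}\ell_j\le f_h(J_h)\le2s_h-1$.

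Suppose $I=N(J_l)$ has $|I|<s_l$. Write $d_j=|N(\{j\})\setminus I|$, which is zero for $j\in J_l$. Moving a column $j\notin J_l$ into $J_l$ increases $f_l$ by

$$\min\{d_j,\ 2s_l-1-|I|\}\ge\min\{d_j,\ |I|+1\}.$$

By maximality, this increase is at most $\ell_j$. Using $I$ and $J=\{j:d_j>|I|+1\}$ in the definition of $\kappa$, we obtain

$$\kappa\le|I|+1+\sum_j\min\{d_j,|I|+1\}\le s_l+\sum_{h\ne l}(2s_h-1)<2\sum_hs_h,$$

a contradiction. ∎

**Lemma 10.** *If $\min(a,b)\ge2\kappa$, then $\operatorname{spark}\mathcal A\le2\kappa-1$ for all $X,Y$.*

*Proof.* Let $I,J$ attain $\kappa$. Write $p=|I|$, $q=|J|$, $e=e(I,J)$ and $v=1+\lfloor e/(p+1)\rfloor$.

Choose a space $U$ of dimension $p+1$, supported on the first $2p+1$ coordinates and orthogonal to all $x_i$ with $i\in I$. Choose a space $V$ of dimension $v$, supported on the first $q+v$ coordinates and orthogonal to all $y_j$ with $j\in J$. The hypothesis on $a,b$ leaves room for both.

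On $U\otimes V$, only $e$ observations can be nonzero. So $(U\otimes V)\cap\ker\mathcal A$ has dimension at least $D=(p+1)v-e\ge1$. Some nonzero element of this intersection vanishes at $D-1$ prescribed positions of the supporting rectangle. Its number of nonzero entries is at most

$$(2p+1)(q+v)-D+1=(2p+1)q+pv+e+1\le2pq+p+q+2e+1\le2\kappa-1.\qquad∎$$

**Theorem 3.** *Fix $\Omega$. For Lebesgue-almost every $(X,Y)$,*

$$\operatorname{spark}\mathcal A\ge(\kappa+1)/2,$$

*so all $s$-sparse matrices are identifiable when $\kappa\ge4s$. If $\min(a,b)\ge2\kappa$, then for every $(X,Y)$,*

$$\operatorname{spark}\mathcal A\le2\kappa-1.$$

*In particular, if $\kappa\le s\le\min(a,b)/2$, two distinct $s$-sparse matrices have the same observations.*

*Proof.* Fix a nonempty support $S$ with $2|S|\le\kappa$, and let $s_l$ be the sizes of its nonempty columns. Take the partition from Lemma 9. Set $y_j=e_l$ for $j\in J_l$, and take $X$ with all minors nonzero.

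If $H\in\ker\mathcal A$ is supported on $S$, its column $l$ is supported on $s_l$ coordinates and is orthogonal to at least $s_l$ columns of $X$. Hence $H=0$. So some $|S|\times|S|$ minor of $\mathcal A$ restricted to $S$ is a nonzero polynomial in $(X,Y)$. Excluding the zero sets of these finitely many polynomials proves the lower bound.

The upper bound is Lemma 10. Finally, a nonzero kernel element has at most $2s$ nonzero entries exactly when it is the difference of two distinct $s$-sparse matrices with the same observations. ∎

## 4 Algorithm

The condition on $\kappa$ can be tested within a factor of four in polynomial time, before the features are seen.

**Computing flows:** For all positive integers $P,Q$ with $PQ\le4(\min(m,n)+1)$, compute the maximum flow in the network of Lemma 1.

**Estimating $\kappa$:** Return the least product $\hat\kappa=PQ$ for which this flow is below $PQ$.

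We claim that $\kappa\le\hat\kappa\le4\kappa$. The first inequality follows from Lemma 1. For the second, take $p,q,e$ as in the proof of Lemma 10, and put $P=2(p+1)$ and $Q=2q+1+\lfloor2e/P\rfloor$. Then $Qp<PQ/2$ and $Pq+e\le PQ/2$, so the corresponding cut is below $PQ$. Also $PQ\le4\kappa\le4(\min(m,n)+1)$, so this pair is among those tested.

## 5 Table of Observation Patterns

A matching has at most $|I|+|J|+e(I,J)$ edges for any $I,J$, and König's theorem gives a vertex cover of size $\nu$. Hence

$$\nu+1\le\kappa\le(\nu/2+1)^2.$$

Table 1 shows that both bounds are attained. For its third line, deleting the full rows and columns costs $(p+1)(q+1)$, while keeping any one of them costs at least $\min(m,n)+1$.

Table 1: Matching number and $\kappa$ for four patterns.

| Pattern | $\nu$ | $\kappa$ |
|---|---|---|
| Matching with $M$ edges | $M$ | $M+1$ |
| Complete $p\times q$ block | $\min(p,q)$ | $\min(p,q)+1$ |
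| $p$ full rows and $q$ full columns, with $m,n\ge(p+1)(q+1)$ | $p+q$ | $(p+1)(q+1)$ |
| $\Omega_K$ | $3\sqrt K-2$ | between $K/8$ and $2K$ |
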